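# Minimax Regret for Adversarial Linear Mixture MDPs with Partial Visit Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transition estimators for adversarial linear mixture MDPs with bandit feedback use the visit information of either one state per layer or all states. We determine what this information is worth. Our learner may watch a fraction $1/r$ of the states in each layer and receives no report from the others. For balanced layers and polynomially large $K$, we prove that the minimax expected regret is
$$\widetilde\Theta\Big(\sqrt{rHSAK}+\min\Big\{rH\sqrt{(dH\wedge SA)K},\ d\sqrt{rH^3K}\Big\}\Big)$$
for $d$ features, $S$ states, $A$ actions, horizon $H$ and $K$ episodes. Missing visits therefore multiply the cost of the losses by $\sqrt r$. They multiply the cost of the transition by $r$ while $r\le d$, and by $\sqrt{rd}$ afterwards. For $r=1$, the result improves the $\widetilde O(d\sqrt{HS^3K}+\sqrt{HSAK})$ bound of Li et al. (2024) to the optimal rate. The upper bound is information-theoretic. It rests on (i) an elliptical potential argument run backward in time, and (ii) a regression over blocks of layers that does not need to see both ends of any transition.

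## 1 INTRODUCTION

In an adversarial Markov decision process (MDP), the losses change arbitrarily between episodes while the transition stays fixed. A learner with bandit feedback must estimate both from the states it visits. Linear mixture MDPs (Ayoub et al., 2020) simplify the second task by describing each layer's transition with $d$ parameters.

Zhao et al. (2023) gave the first algorithm for this setting. Its estimator asks only whether one designated next state was visited. Li et al. (2024) regress on the visits to all next states, obtain a smaller regret, and attribute the gain to the extra information. A comparison of two upper bounds, however, does not measure the value of that information. We therefore ask:

*What is the minimax regret when visits to only $m$ of the $n$ states in each layer can be recorded?*

For example, a routing table acts at every node of a network, but its designer may collect logs from only a few nodes.

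We answer the question for every ratio $r=n/m$, up to logarithmic factors and an additive term that is polylogarithmic in $K$. Table 1 summarizes the results.

**Table 1.** Regret under bandit feedback and unknown transition, without logarithmic factors and lower-order terms.

| | Reference | Watched states | Regret |
|---|---|---|---|
| Upper bound | Zhao et al. (2023) | all | $dS^2\sqrt K+\sqrt{HSAK}$ |
| | Li et al. (2024); Li and Tsuchiya (2026a) | all | $d\sqrt{HS^3K}+\sqrt{HSAK}$ |
| | Li and Tsuchiya (2026b); Zhang (2026), tabular | all | $H\sqrt{SAK}$ |
| Upper and lower bound | This work | all | $H\sqrt{(dH\wedge SA)K}+\sqrt{HSAK}$ |
| | This work | $r\le d$ | $rH\sqrt{(dH\wedge SA)K}+\sqrt{rHSAK}$ |
| | This work | $r\ge d$ | $d\sqrt{rH^3K}+\sqrt{rHSAK}$ |

The two regimes call for different methods. A transition is seen only if both of its ends are watched, which has probability $r^{-2}$ under random watching. For $r\le d$, these rare samples suffice. To use them without paying a confidence radius $\sqrt d$, we track information about the optimal occupancy measure. We then apply an elliptical potential to the information that *remains to be acquired*.

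For $r>d$, it is better to give up on seeing where a transition started. We regress on the expected features of the policy being played, and pool about $r\wedge H$ layers at a time to retain the optimal dependence on $H$.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 constructs the learner, Section 5 states and assembles the bounds, and Section 6 concludes. The appendices prove the lemmas and the lower bound.

**Notation.** We write $a\wedge b=\min\{a,b\}$ and $\|v\|_M^2=v^\top Mv$, and $\lesssim$ hides absolute constants. The Hellinger distance is $\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. We set $L=\log(4BdHSAK)$ and $\zeta=1/(HK)$. The symbol $\mathrm{poly}$ denotes a quantity bounded by a fixed polynomial in $d,S,A,L$.

## 2 RELATED WORK

**Adversarial tabular MDPs.** The minimax rate for a known transition is $\sqrt{HSAK}$ (Zimin and Neu, 2013). For an unknown transition, Jin et al. (2020) obtained $HS\sqrt{AK}$. Li and Tsuchiya (2026b) and Zhang (2026) reached the optimal $H\sqrt{SAK}$, up to polynomial additive terms. Like Zhang (2026), we let tabular confidence widths enter only at second order.

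**Linear mixture MDPs.** Zhou et al. (2021) introduced variance-weighted regression and proved an $\Omega(dH^{3/2}\sqrt K)$ lower bound with $2^{d-1}$ actions. Our hard instance adapts their slowly absorbing chain. He et al. (2022) treat adversarial losses with full information, and Goo and Hong (2026) analyze posterior sampling with known rewards. Table 1 lists the results for bandit feedback.

**Learning with missing observations.** The factor $\sqrt r$ in the loss term is familiar from label-efficient prediction (Cesa-Bianchi et al., 2005). Chen et al. (2023) study tabular MDPs in which the acting policy itself misses states. In our model the policy sees every state, and only the learner's record is incomplete.

**Bayesian analysis of adversarial problems.** We follow the route through minimax duality and information budgets (Russo and Van Roy, 2016; Bubeck et al., 2015; Lattimore and Szepesvári, 2019). Bubeck and Sellke (2020) use coordinatewise budgets, and Liu et al. (2025) develop related tools for fixed transitions with adversarial rewards. Our two rules for selecting policies come from Tarbouriech et al. (2023) and from posterior sampling (Osband et al., 2013).

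## 3 PROBLEM SETUP

**Episodic adversarial MDPs.** The $S$ states form layers $\mathcal S_1,\dots,\mathcal S_{H+1}$. The first and last layers are singletons, and each transition moves one layer forward. Let $n=\max_h|\mathcal S_h|$ and $\mathcal X_h=\mathcal S_h\times\mathcal A$, and write $x=(s,a)$. An oblivious adversary fixes loss functions $\ell_1,\dots,\ell_K$ with values in $[0,1]$.

**Definition 1 (Linear mixture MDPs).** The learner knows features $\phi(s'|x)\in\mathbb R^d$ of norm at most one, and a bound $B\ge1$. Let $\Theta_h$ contain the vectors $\theta_h$ of norm at most $B$ for which $P_\theta(s'|x)=\langle\phi(s'|x),\theta_h\rangle$ is a transition kernel on $\mathcal X_h$. The true kernel is $P_\theta$ for an unknown $\theta\in\prod_h\Theta_h$.

**Definition 2 (Partial visit information).** Before episode $k$, the learner chooses a Markov policy $\pi_k$ and at most $m$ *watched* states in each layer, where $1\le m\le n$. The policy is then executed. For each visited state that is watched, the learner receives a *report* $(s,a,\ell_k(s,a))$. It receives nothing else. We set $r=n/m$.

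The case $r=1$ is ordinary bandit feedback.

**Occupancy measure.** Let $q^{P,\pi}(x)$ be the probability that $\pi$ visits $x$ under $P$. Abbreviate $q^{\theta,\pi}=q^{P_\theta,\pi}$ and $PV(x)=\sum_{s'}P(s'|x)V(s')$. The regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\langle q^{\theta,\pi_k}-q^*,\ell_k\rangle,\qquad q^*=q^{\theta,\pi^*},$$
where $\pi^*$ is a best fixed policy, which may be taken deterministic.

## 4 THE PROPOSED ALGORITHM

The construction has three parts: a reduction to a Bayesian problem, a coarse confidence set, and a rule for selecting policies.

### 4.1 Reduction to a Bayesian Problem

Let $\mathcal N_h\subset\Theta_h$ be a net of radius $1/(nH^2K^2)$ with $\log|\mathcal N_h|\lesssim dL$, and let $\mathcal N=\prod_h\mathcal N_h$. A *prior* is any distribution of $\omega=(\theta,\ell_{1:K},\pi^*)$ with $\theta\in\mathcal N$, binary losses and deterministic $\pi^*$.

**Lemma 1.** *Suppose that for each prior some learner has expected regret at most $\mathcal B$ against $\pi^*$. Then a single learner has $\mathbb E\,\mathrm{Reg}(K)\le\mathcal B+2$ for all parameters and all loss sequences.*

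From now on we fix a prior.

### 4.2 Random Watching and Confidence Set

We pad each layer to size $n$ with dummy states and watch a uniformly random $m$-subset, independently across layers and episodes. We keep the reports and forget the subsets. Let $\xi_h$ indicate that the state visited in layer $h$ is watched. The $\xi_h$ are independent Bernoulli$(1/r)$ variables, independent of the trajectory.

A transition from layer $h$ is *recorded* if $\xi_h=\xi_{h+1}=1$. Let $c_k(x)$ count the transitions from $x$ recorded before episode $k$, and let $\widehat P_k(\cdot|x)$ be their empirical law. For a large constant $C_0$, define
$$\mathcal P_k=\Big\{P:\ \mathsf h^2\big(P(\cdot|x),\widehat P_i(\cdot|x)\big)\le \frac{C_0nL}{c_i(x)}\ \text{ whenever } i\le k,\ c_i(x)>0\Big\}.$$
This set is a product over pairs $x$ of convex sets. The factor for $x$ has squared Hellinger diameter at most
$$w_k(x)=2\wedge\frac{8C_0nL}{1+c_k(x)}.$$
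Put $W_k=\max_{P\in\mathcal P_k}\langle q^{P,\pi_k},w_k\rangle$, with $W_k=0$ if $\mathcal P_k$ is empty. For a large constant $C_1$, let $G=C_1H^2r^2nSAL^2$, and define the decreasing events
$$\mathcal E_k=\Big\{P_\theta\in\mathcal P_k,\ \sum_{i<k}W_i\le G\Big\}.$$

**Lemma 2.** *For any rule of selecting policies, $\Pr(\mathcal E_K)\ge1-2\zeta$ and $\sum_k\mathbb I\{\mathcal E_k\}W_k\le2G$. Moreover, let $P,P'\in\mathcal P_k$, $q=q^{P,\pi_k}$ and $q'=q^{P',\pi_k}$.*

*(a) The two trajectory laws have squared Hellinger distance at most $HW_k$.*

*(b) $\sum_x|q(x)-q'(x)|\sqrt{w_k(x)}\le2HW_k$.*

*(c) If $V$ is the value function of $\pi_k$ under $P'$ for a $[0,1]$-valued loss $f$, then*
$$\Big|\langle q-q',f\rangle-\sum_xq'(x)(P-P')V(x)\Big|\le2H^2W_k.$$

### 4.3 Policy Selection

> **Algorithm 1** (for a given prior). For $k=1,\dots,K$:
>
> 1. Compute the law of $\omega$ given the history and the event $\mathcal E_k$. If it is undefined, use any policy.
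> 2. Select $\pi_k$ by one of two rules, fixed in advance.
>    - *Mean rule, for $r\le d$.* Let $\mu_k$ be the mean of $q^*$ under this law, and set $\pi_k(a|s)\propto\mu_k(s,a)$. At states of zero mass, act arbitrarily.
>    - *Sampling rule, for $r>d$.* Draw $(\theta'_k,\pi_k)$ from the conditional law of $(\theta,\pi^*)$.
> 3. Watch random states, execute $\pi_k$, and update the confidence set.

The learner need not know whether $\mathcal E_k$ holds, because it always acts as if it does.

## 5 REGRET GUARANTEE

### 5.1 Regret Upper and Lower Bounds

**Theorem 1.** *For every feature mapping and every $m$, there is a learner such that, for all parameters and loss sequences,*
$$\mathbb E\,\mathrm{Reg}(K)\lesssim\sqrt{rHSAKL}+L\min\Big\{rH\sqrt{(dH\wedge SA)K},\ d\sqrt{rH^3K}\Big\}+\mathrm{poly}.$$

**Theorem 2.** *Let $H,n\ge4$, $A,B\ge2$, $d\ge3$, $S=n(H-1)+2$ and $K\ge d^2Hr^2+rnA$. There is a feature mapping for which every learner, even one that chooses its watched states adaptively, has worst-case expected regret*
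$$\Omega\Big(\sqrt{rHSAK}+\frac1{\sqrt{\log H}}\min\Big\{rH\sqrt{(dH\wedge SA)K},\ d\sqrt{rH^3K}\Big\}\Big).$$
*The second term is necessary even for a known, fixed loss function.*

**Remark 1.** For $r=1$, the transition term is at most $\widetilde O(\sqrt{dH^3K})$. This removes the polynomial dependence on $S$ from the leading transition term of Li et al. (2024), and it recovers the optimal tabular rate. It does not contradict the lower bound of Zhou et al. (2021), whose instance has $\log A$ of order $d$. Likewise, the term $dH\sqrt K$ in the lower bound of Zhao et al. (2023) cannot apply to all $S$ and $A$, as the tabular results already show. ◁

**Remark 2.** With one watched state per layer, the transition term is at most $d\sqrt{nH^3K}\le d\sqrt{HS^3K}$. Thus the transition term of Li et al. (2024) is attainable for large $K$ without all-state information. Such a learner knows even less than that of Zhao et al. (2023), which always knows the current pair. ◁

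**Remark 3.** Theorem 1 holds in expectation and has an additive term of high polynomial degree. Its learner solves an exponentially large game. The bound of Li et al. (2024) holds with high probability and has no such additive term. ◁

### 5.2 Information Budgets

Let $\mathcal F_k$ be generated by the reports and the draws of the sampling rule before episode $k$, together with the indicators of $\mathcal E_1,\dots,\mathcal E_k$. Let $o_k$ be the data added in passing to $\mathcal F_{k+1}$. Write $\mathbb E_k=\mathbb E[\cdot|\mathcal F_k]$ and $\mu_k=\mathbb E_kq^*$. On $\mathcal E_k$, this conditional law is the one used by Algorithm 1.

For a function $Z$ of $\omega$ with values in $[0,1]$, put $z_k=\mathbb E_kZ$ and $\mathbb E^Z_k[\cdot]=\mathbb E_k[Z\,\cdot]/z_k$. Let $O_k$ and $O_k^Z$ be the laws of $o_k$ under $\mathbb E_k$ and $\mathbb E_k^Z$. Let $O_k^{Z,\vartheta}$ be the latter law conditioned on $\theta=\vartheta$. Define
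$$\iota_k(Z)=\mathsf h^2(O_k^Z,O_k),\qquad e_k(Z)=\mathbb E_k^Z\,\mathsf h^2(O_k^{Z,\theta},O_k),$$
and set both to zero if $z_k=0$.

**Lemma 3.** *(a) $\mathbb E_k\sum_{j\ge k}z_j\iota_j(Z)\le z_k\log(1/z_k)$.*

*(b) If $Z\ge1/K$, then $\mathbb E\sum_k\iota_k(Z)\le L$ and $\mathbb E\sum_ke_k(Z)\lesssim dHL^2$.*

Only the budget for $e_k$ depends on $d$, and it will enter only the additive term.

### 5.3 Proof of Theorem 1

For a fixed $\vartheta$, let $q_k^\vartheta=\mathbb E_kq^{\vartheta,\pi_k}$, which averages over the learner's draw. Put
$$\bar q_k=\mathbb E_kq_k^\theta,\qquad \bar\ell_k(x)=\frac{\mathbb E_k[q_k^\theta(x)\ell_k(x)]}{\bar q_k(x)}\in[0,1],$$
with $0/0=0$. Episodes outside $\mathcal E_k$ cost at most $2\zeta HK=2$ in total. The Bayesian regret is therefore at most
$$2+\underbrace{\mathbb E\sum_k\mathbb I\{\mathcal E_k\}\langle q^*,\bar\ell_k-\ell_k\rangle}_{\text{BIAS}}+\underbrace{\mathbb E\sum_k\mathbb I\{\mathcal E_k\}\langle\bar q_k-\mu_k,\bar\ell_k\rangle}_{\text{ERROR}}.$$

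**Bounding BIAS.** The prior may correlate the losses with the transition. Such a correlation reveals information about $\theta$, so its total effect is of lower order.

**Lemma 4.** *Under either rule, $\mathrm{BIAS}\le2\sqrt{rHSAKL}+\mathrm{poly}$.*

**Bounding ERROR.** The next two lemmas hold for every $r$.

**Lemma 5.** *Under the mean rule, $\mathrm{ERROR}\lesssim rHL\sqrt{(dH\wedge SA)K}+\mathrm{poly}$.*

**Lemma 6.** *Under the sampling rule, $\mathrm{ERROR}\lesssim dL\sqrt{rH^3K}+\mathrm{poly}$.*

Choose the rule with the smaller bound. For balanced layers this agrees, up to constants, with the threshold in Algorithm 1. Lemma 1 then gives the theorem. ∎

## 6 CONCLUSION

We have determined the large-$K$ minimax regret of adversarial linear mixture MDPs as a function of the number of watched states. Halving that number doubles the transition term until $r$ reaches $d$, and multiplies it by $\sqrt2$ afterwards. Ordinary bandit feedback is the case $r=1$. It remains open to attain these rates in polynomial time, with high probability, and with a small additive term.

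## A Proof of Lemma 1

Consider the game in which the adversary chooses $\omega$, and the learner chooses a map from past reports to a deterministic policy and watched sets. This game is finite. A stochastic policy is a mixture of deterministic ones, because no state is visited twice. By the minimax theorem, one mixed strategy has regret at most $\mathcal B$ for every $\omega$.

For general losses, round each reported loss to a Bernoulli variable with the same mean. This simulates an oblivious random binary sequence and preserves the expected regret against each fixed policy.

Finally, move $\theta$ to its nearest net point. Each transition changes by at most $1/(2H^2K^2)$ in total variation, so the whole interaction changes by at most $1/(2HK)$. This alters the expectation of a $[-HK,HK]$-valued variable by at most one. The changes in the policy values contribute at most one more. ∎

## B Proof of Lemma 2

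We use the standard facts (F1)–(F4) of Appendix H.

Replace $P$ by $P'$ one layer at a time, starting from the first. The replacement in layer $h$ moves the trajectory law by squared Hellinger distance at most $\sum_{x\in\mathcal X_h}q'(x)w_k(x)$. By the triangle inequality, the total squared distance is at most $H\langle q',w_k\rangle$, which gives (a). Data processing in each layer yields
$$\sum_x\big(\sqrt{q(x)}-\sqrt{q'(x)}\big)^2\le H^2\langle q',w_k\rangle\le H^2W_k.\tag{1}$$
Part (b) follows by Cauchy–Schwarz. Part (c) follows from (b), the simulation identity $\langle q-q',f\rangle=\sum_xq(x)(P-P')V(x)$, and the bound $|(P-P')V|\le H\sqrt{w_k}$.

Given $\omega$, each recorded successor of $x$ is a fresh draw from $P_\theta(\cdot|x)$. By (F2) and a union bound over pairs and sample sizes, $P_\theta\in\mathcal P_K$ with probability at least $1-\zeta$. On this event, (1) and the inequality $q\le2q'+2(\sqrt q-\sqrt{q'})^2$ give $W_k\le6H^2\langle q^{\theta,\pi_k},w_k\rangle$.

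A transition from $x$ is recorded with probability $q^{\theta,\pi_k}(x)/r^2$. Hence (F3) and a harmonic sum show that, with probability at least $1-\zeta$,
$$\sum_k\frac{q^{\theta,\pi_k}(x)}{1+c_k(x)}\lesssim r^2L\quad\text{for all }x.$$
On both events, $\sum_kW_k\le G$. The bound $\sum_k\mathbb I\{\mathcal E_k\}W_k\le2G$ follows from the definition of $\mathcal E_k$ and $W_k\le2H\le G$. ∎

## C Proof of Lemma 3

Bayes' rule gives $z_{k+1}=z_kO_k^Z(o_k)/O_k(o_k)$. Therefore
$$\mathbb E_k[z_{k+1}\log z_{k+1}]-z_k\log z_k=z_k\mathrm{KL}(O_k^Z\|O_k)\ge z_k\iota_k,$$
and (a) follows by telescoping. If $Z\ge1/K$, then also $\mathbb E_k\log(z_k/z_{k+1})=\mathrm{KL}(O_k\|O_k^Z)\ge\iota_k$. This gives the first claim of (b).

For the second claim, let $\alpha=1/\max\{2,\log|\mathcal N|\}$, let $p_k$ be the law of $\theta$ under $\mathbb E_k^Z$, and put
$$\Psi_k=\log\sum_\vartheta\big(z_kp_k(\vartheta)\big)^{1-\alpha}.$$
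Since $1\le\sum_\vartheta p_k(\vartheta)^{1-\alpha}\le\mathrm e$, we have $-\log K\le\Psi_k\le1$. For the same reason, the normalized weights $\tilde p_k\propto p_k^{1-\alpha}$ satisfy $\tilde p_k\ge p_k/\mathrm e$.

In episode $k$, the quantity $z_kp_k(\vartheta)$ is multiplied by $O_k^{Z,\vartheta}(o_k)/O_k(o_k)$. Jensen's inequality and $a^{1-\alpha}b^\alpha\le(1-2\alpha)a+2\alpha\sqrt{ab}$ then give
$$\mathbb E_k\Psi_{k+1}-\Psi_k\le\log\sum_\vartheta\tilde p_k(\vartheta)\big(1-\alpha\mathsf h^2(O_k^{Z,\vartheta},O_k)\big)\le-\alpha e_k/\mathrm e.$$
Sum over $k$ and use $1/\alpha\lesssim dHL$. ∎

## D Proof of Lemma 4

Fix $k$ and $x$, and omit them from the notation. Take $Z=\max\{q^*(x),1/K\}$ and $\Delta_\vartheta=\bar\ell-\mathbb E^Z[\ell\,|\,\theta=\vartheta]$. Then
$$\mathbb E_k[q^*(\bar\ell-\ell)]\le \mathbb E^Z[q^\theta\Delta_\theta]+\mathbb E^Z[(z-q^\theta)\Delta_\theta]+1/K.$$

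The statistic $g=\mathbb I\{x\text{ is reported}\}(\bar\ell-\ell)$ has mean zero under $O$ and mean $q^\vartheta\Delta_\vartheta/r$ under $O^{Z,\vartheta}$. The probabilities that $x$ is reported are $\bar q/r$ and $q^\vartheta/r$. Write $\mathsf h_\vartheta=\mathsf h(O^{Z,\vartheta},O)$. By (F1),
$$|\sqrt{q^\vartheta}-\sqrt{\bar q}|\le\sqrt r\,\mathsf h_\vartheta,\qquad q^\vartheta|\Delta_\vartheta|\le\sqrt r\,\mathsf h_\vartheta\big(\sqrt{q^\vartheta}+\sqrt{\bar q}\big).\tag{2}$$
The same argument applied to $O^Z$ gives $\mathbb E^Z[q^\theta\Delta_\theta]\le2\sqrt{r\bar q\iota}+r\iota$.

Let $t=\sqrt r\,\mathsf h_\vartheta+|\sqrt{\bar q}-\sqrt z|$, so that $|z-q^\vartheta|\le t(2\sqrt{q^\vartheta}+t)$. We claim that $|(z-q^\vartheta)\Delta_\vartheta|\le9t^2$. If $\sqrt{q^\vartheta}\le t$, this follows from $|\Delta_\vartheta|\le1$. Otherwise $|z-q^\vartheta|\le3t\sqrt{q^\vartheta}$, while (2) gives $|\Delta_\vartheta|\le3t/\sqrt{q^\vartheta}$.

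Since $|z-\mu|\le1/K$, we conclude that
$$\mathbb E_k[q^*(\bar\ell-\ell)]\le2\sqrt{r\bar q\iota}+r\iota+18re+36(\sqrt{\bar q}-\sqrt\mu)^2+37/K.\tag{3}$$

On $\mathcal E_k$, the measure $\mu_k$ is an average of measures $q^{P',\pi_k}$ with $P'\in\mathcal P_k$. For the sampling rule, take $P'=P_{\theta'_k}$. For the mean rule, define
$$\theta^x=\frac{\mathbb E_k[q^*(x)\theta]}{\mu_k(x)},\qquad\bar P(\cdot|x)=P_{\theta^x}(\cdot|x),\tag{4}$$
with $\theta^x=\mathbb E_k\theta$ when $\mu_k(x)=0$. Then $\bar P\in\mathcal P_k$ by convexity of each factor. Averaging the flow equations of $q^*$ shows that $\mu_k=q^{\bar P,\pi_k}$.

In both cases, (1) and joint convexity give $\sum_x(\sqrt{\bar q_k(x)}-\sqrt{\mu_k(x)})^2\le H^2\mathbb E_kW_k$. Now sum (3) over $k$ and $x$. By Cauchy–Schwarz, $\sum_x\bar q_k(x)=H$ and Lemma 3(b), the first term contributes at most $2\sqrt{rHSAKL}$. Lemmas 2 and 3(b) bound the rest by $\mathrm{poly}$. ∎

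## E Proof of Lemma 5

Set $\kappa=1/(nH)$ and $\gamma=1/(SAG)$. A pair $x$ is *active* in episode $k$ if $\mu_i(x)\ge\gamma$ for all $i\le k$. An episode is *regular* if $\mathcal E_k$ holds and $W_k\le\gamma\kappa$. Both properties are $\mathcal F_k$-measurable. By Lemma 2, irregular episodes contribute at most $2HG/(\gamma\kappa)=\mathrm{poly}$ to ERROR.

### E.1 Linearization

Fix a regular episode. Let $\bar\theta=\mathbb E_k\theta$, let $\theta^x$ and $\bar P$ be as in (4), and let $V$ be the value function of $(\bar P,\pi_k,\bar\ell_k)$. Lemma 2(c) gives
$$\langle\bar q_k-\mu_k,\bar\ell_k\rangle\le\sum_x\mu_k(x)(P_{\bar\theta}-P_{\theta^x})V(x)+2H^2W_k.\tag{5}$$

Inactive pairs contribute at most $H(W_k\sum_{x\text{ inactive}}\mu_k(x))^{1/2}$. Since $\mu_k(x)$ is a martingale, optional stopping gives $\mathbb E[\mu_k(x)\mathbb I\{x\text{ inactive}\}]\le\gamma$. Their total expected contribution is therefore at most $H\sqrt{2G\cdot SA\gamma K}=H\sqrt{2K}$.

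For $x\in\mathcal X_h$, put $v^x=\theta^x_h-\bar\theta_h$ and
$$I_x=\sum_{s'}\frac{\phi(s'|x)\phi(s'|x)^\top}{\bar P(s'|x)+\kappa},\qquad\sigma_x^2=\sum_{s'}(\bar P(s'|x)+\kappa)\big(V(s')-\bar PV(x)\big)^2,$$
where $s'$ ranges over $\mathcal S_{h+1}$. Cauchy–Schwarz and the law of total variance give
$$|(P_{\bar\theta}-P_{\theta^x})V(x)|\le\sigma_x\|v^x\|_{I_x},\qquad\sum_x\mu_k(x)\sigma_x^2\le2H^2.\tag{6}$$

### E.2 Reports Control the Parameter Shift

Write $\iota_k(x)=\iota_k(q^*(x))$. Fix an active $x\in\mathcal X_h$, and let $M=\sum_y\mu_k(y)I_y$, summed over active $y\in\mathcal X_h$. We show that
$$\|v^x\|_M\le2r\sqrt{\iota_k(x)}+16HW_k/\sqrt{\gamma\kappa}.\tag{7}$$

For a function $u$ on $\mathcal X_h\times\mathcal S_{h+1}$, define
$$\|u\|_*^2=\sum_{y\text{ active}}\sum_{s'}\frac{u(y,s')^2}{\mu_k(y)(\bar P(s'|y)+\kappa)},\qquad(\Pi u)(y,s')=u(y,s')-\bar P(s'|y)\sum_{s''}u(y,s'').$$
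Then $\|u\|_*\le\|u\|_1/\sqrt{\gamma\kappa}$ and $\|\Pi u\|_1\le2\|u\|_1$. The left side of (7) equals $\|\mu_k(P_{\theta^x}-P_{\bar\theta})\|_*$.

For every $\theta$ in the support of the posterior,
$$\mu_k(P_\theta-\bar P)=\Pi(q_k^\theta P_\theta)+(\mu_k-q_k^\theta)(P_\theta-\bar P).$$
The last term has $\ell_1$ norm at most $4HW_k$ by Lemma 2(b). Let $\nu$ and $\nu^x$ be the means of $q_k^\theta(y)P_\theta(s'|y)$ under $\mathbb E_k$ and $\mathbb E_k^{q^*(x)}$. Subtracting the two expectations of the identity gives
$$\|\mu_k(P_{\theta^x}-P_{\bar\theta})-\Pi(\nu^x-\nu)\|_1\le8HW_k.$$

Let $\psi=\sqrt{\nu^x}-\sqrt\nu$ and $\bar\nu=\mu_k\bar P$. Under the two laws, the transition $(y,s')$ is recorded with probabilities $\nu^x(y,s')/r^2$ and $\nu(y,s')/r^2$. Data processing therefore gives $\|\psi\|_2\le r\sqrt{\iota_k(x)}$.

By Lemma 2(a) and convexity, both $\nu$ and $\nu^x$ are within Hellinger distance $\sqrt{HW_k}$ of $\bar\nu$. Hence
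$$\|\nu^x-\nu-2\sqrt{\bar\nu}\,\psi\|_1=\big\|\psi\,(\sqrt{\nu^x}+\sqrt\nu-2\sqrt{\bar\nu})\big\|_1\le4HW_k.$$
Finally, $\Pi(\sqrt{\bar\nu}\,\psi)=\sqrt{\bar\nu}\,\psi^\perp$, where $\psi^\perp(y,\cdot)$ is the component of $\psi(y,\cdot)$ orthogonal to $\sqrt{\bar P(\cdot|y)}$. Thus $\|\Pi(\sqrt{\bar\nu}\,\psi)\|_*\le\|\psi\|_2$, and (7) follows.

### E.3 The Backward Potential

In every episode, regular or not, define
$$a_k(x)=\mathbb I\{x\text{ active}\}\,\mu_k(x)\big(\iota_k(x)+1/K\big).$$
For active $x$ in a regular episode, define
$$f_k(x)=\frac{\|v^x\|_{I_x}^2}{\|v^x\|_2^2/(B^2K)+\|v^x\|_M^2}\le\frac1{\mu_k(x)}.$$
Set $f_k(x)=0$ in all other cases and when $v^x=0$. By (6), (7), $\|v^x\|_2\le2B$ and Cauchy–Schwarz, the active pairs contribute to (5) at most
$$4rH\Big(\sum_xa_k(x)f_k(x)\Big)^{1/2}+23H^2W_k\sqrt{SA/(\gamma\kappa)}.\tag{8}$$
The second term sums to $\mathrm{poly}$.

Fix a layer $h$. Let $J_x$ be defined like $I_x$, with the true $P_\theta$ in place of $\bar P$. Put
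$$R_k(x)=\sum_{j=k}^Ka_j(x),\qquad\Lambda_k=\frac{\mathrm{Id}}{B^2K}+\sum_{x\in\mathcal X_h}R_k(x)J_x,\qquad F_k(x)=\lambda_{\max}(\Lambda_k^{-1}J_x).$$
The matrices $\Lambda_k$ decrease with $k$ and depend on the future.

An inactive pair stays inactive, so it has $R_k(x)=0$. For an active pair, Lemma 3(a) gives
$$\mathbb E_kR_k(x)\le(1+\log(1/\gamma))\mu_k(x)\lesssim L\mu_k(x).$$
In a regular episode, an active pair has $w_k(x)\le W_k/\gamma\le\kappa$. Thus $P_\theta+\kappa$ and $\bar P+\kappa$ agree within a factor of four at that pair, and so do $J_x$ and $I_x$.

Evaluate the Rayleigh quotient for $F_k(x)$ at $v^x$, and apply Jensen's inequality to $t\mapsto1/t$. This gives $f_k(x)\lesssim L\,\mathbb E_kF_k(x)$. Since $a_k$ is $\mathcal F_k$-measurable,
$$\mathbb E\sum_k\sum_{x\in\mathcal X_h}a_k(x)f_k(x)\lesssim L\,\mathbb E\sum_k\sum_{x\in\mathcal X_h}a_k(x)F_k(x).$$

We bound the last sum pathwise in two ways, using $\operatorname{tr}J_x\le n/\kappa$ and $\sum_{x\in\mathcal X_h}R_1(x)\le3K$. First, by (F4), it is at most
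$$\sum_k\operatorname{tr}\big(\Lambda_k^{-1}(\Lambda_k-\Lambda_{k+1})\big)\le\log\frac{\det\Lambda_1}{\det\Lambda_{K+1}}\lesssim dL.$$
Second, $F_k(x)\le(\kappa/(nB^2K)+R_k(x))^{-1}$. The scalar case of (F4) then bounds the sum by $O(|\mathcal X_h|L)$.

Summing over layers gives $\mathbb E\sum_{k,x}a_k(x)f_k(x)\lesssim(dH\wedge SA)L^2$. Applying Cauchy–Schwarz to (8) proves the lemma. ∎

## F Proof of Lemma 6

Set $b=\lceil r\rceil\wedge H$, $Y_{\max}=3rH^2$ and $\tau=1/(Y_{\max}^4HG)$. Here an episode is *regular* if $\mathcal E_k$ holds and $W_k\le\tau$. Under the sampling rule,
$$\mathrm{ERROR}=\mathbb E\sum_k\mathbb I\{\mathcal E_k\}\langle q^{\theta,\pi_k}-q^{\theta'_k,\pi_k},\bar\ell_k\rangle.$$
Irregular episodes contribute at most $2HG/\tau=\mathrm{poly}$. All sums over episodes below are over regular ones.

For $0\le j\le\lceil H/b\rceil$, let $\chi_j(h)=\max\{0,1-|h-jb|/b\}$. These functions sum to one on $[0,H]$. Let $V$ be the value function of $(P_{\theta'_k},\pi_k,\bar\ell_k)$. Let $\Phi_{k,j}\in\mathbb R^{dH}$ have $h$-th block
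$$\chi_j(h)\sum_{x\in\mathcal X_h}q^{\theta'_k,\pi_k}(x)\sum_{s'}\phi(s'|x)V(s').$$
For each $j$, these vectors lie in a fixed coordinate subspace of dimension at most $2bd$. Lemma 2(c) gives
$$\langle q^{\theta,\pi_k}-q^{\theta'_k,\pi_k},\bar\ell_k\rangle\le\sum_j\langle\Phi_{k,j},\theta-\theta'_k\rangle+2H^2W_k.\tag{9}$$

### F.1 An Observable Regression Target

The policy $\pi_k$ is deterministic. Along its trajectory, define
$$\delta_h=V(s_{h+1})-P_{\theta'_k}V(x_h)=\bar\ell_k(x_h)+V(s_{h+1})-V(s_h).$$
For $h\ge2$, let $t(h)$ be the last reported layer before $h$, or $1$ if there is none. Put
$$D_{j,h}=\chi_j(h)\bar\ell_k(x_h)+\big(\chi_j(h-1)-\chi_j(h)\big)\big(V(s_h)-V(s_{t(h)})\big),$$
$$Y_{k,j}=\sum_{h=1}^H\chi_j(h)\delta_h+\sum_{h=2}^H(r\xi_h-1)D_{j,h}.$$
This is an augmented inverse-probability estimator in the sense of Robins et al. (1994). Summation by parts shows that $\sum_h\chi_j(h)\delta_h-\sum_{h\ge2}D_{j,h}$ depends only on $x_1$ and the states $s_{t(h)}$. Hence $Y_{k,j}$ is computable from the reports. Also $|Y_{k,j}|\le Y_{\max}$.

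Given the trajectory, the second sum in $Y_{k,j}$ is a sum of martingale differences in the $\xi_h$. By Lemma 2(b), we may therefore write
$$Y_{k,j}=\langle\Phi_{k,j},\theta-\theta'_k\rangle+\beta_{k,j}+\eta_{k,j},\qquad|\beta_{k,j}|\le2H^2W_k,$$
where $\eta_{k,j}$ has mean zero given $\omega$, $\mathcal F_k$ and the draw. In particular, $\sum_k\beta_{k,j}^2\le8H^4\tau G\le1$.

Let $\mathbb E'$ denote expectation over an episode of $\pi_k$ under $P_{\theta'_k}$. Under $\mathbb E'$, the $\delta_h$ are orthogonal and $\sum_h\mathbb E'\delta_h^2\le H^2$. The gaps $h-t(h)$ are truncated geometric variables, independent of the trajectory. They satisfy $\mathbb E'(h-t(h))^2\le2b^2$ and $\sum_{h>i}\Pr(t(h)\le i)\le b$. Since $V(s_h)-V(s_{t(h)})=\sum_{i=t(h)}^{h-1}(\delta_i-\bar\ell_k(x_i))$, we get
$$\sum_h\mathbb E'\big(V(s_h)-V(s_{t(h)})\big)^2\le2bH^2+4b^2H\le6bH^2.$$
Moreover, $\sum_j\chi_j(h)^2\le1$ and $\sum_j(\chi_j(h-1)-\chi_j(h))^2=2/b^2$. Consequently
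$$\sum_j\mathbb E'Y_{k,j}^2\le H^2+r\sum_{j,h}\mathbb E'D_{j,h}^2\le H^2+r\big(2H+24H^2/b\big).$$
The weights $\sigma_{k,j}^2=1+\mathbb E'Y_{k,j}^2$ thus satisfy
$$\sum_j\sigma_{k,j}^2\lesssim rH^2/b.\tag{10}$$
By Lemma 2(a), passing from $\theta'_k$ to $\theta$ changes the second moment of $Y_{k,j}$ by at most $Y_{\max}^2\sqrt{H\tau}\le1$. So the conditional variance of $\eta_{k,j}$ is at most $\sigma_{k,j}^2$.

### F.2 Blockwise Confidence

Define
$$\mathcal L_{k,j}(\vartheta)=\sum_{i<k}\frac{(Y_{i,j}-\langle\Phi_{i,j},\vartheta-\theta'_i\rangle)^2}{\sigma_{i,j}^2},\qquad U_{k,j}(v)=\sum_{i<k}\frac{\langle\Phi_{i,j},v\rangle^2}{\sigma_{i,j}^2}.$$
Fix $j$ and $\vartheta\in\mathcal N$, and let $u_i=\langle\Phi_{i,j},\vartheta-\theta\rangle$. If $P_\vartheta\in\mathcal P_i$, then $|u_i|\le H\sqrt{H\tau}$, and hence $|u_i\eta_{i,j}|\le1$.

Condition on $\omega$, and apply (F3) with $\lambda=1/8$ to the variables $\mathbb I\{|u_i|\le H\sqrt{H\tau}\}\,u_i\eta_{i,j}/\sigma_{i,j}^2$. They depend on at most $2b$ layers of $\vartheta$, so a union bound over $j$ and $\vartheta$ costs $O(bdL)$. Expand the squares in $\mathcal L_{k,j}$ and use $2u\beta\le u^2/4+4\beta^2$. With probability at least $1-\zeta$, we obtain
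$$\mathcal L_{k,j}(\vartheta)-\mathcal L_{k,j}(\theta)\ge\tfrac12U_{k,j}(\vartheta-\theta)-CbdL\tag{11}$$
for an absolute constant $C$, all $k$ and $j$, and all $\vartheta\in\mathcal N$ with $P_\vartheta\in\mathcal P_k$.

For fixed $k$, this says that $\theta$ belongs to an $\mathcal F_k$-measurable set. On $\mathcal E_k$, the draw $\theta'_k$ has the same conditional law as $\theta$. At a total expected cost of $2\zeta HK=2$, we may therefore assume that both belong to this set. Adding (11) to its copy with the roles exchanged gives $U_{k,j}(\theta-\theta'_k)\le2CbdL$.

Let
$$\Sigma_{k,j}=\frac{\mathrm{Id}}{HB^2}+\sum_{i\le k}\frac{\Phi_{i,j}\Phi_{i,j}^\top}{\sigma_{i,j}^2}.$$
The regularizer and the term $i=k$ add at most five to the quadratic form, so $\|\theta-\theta'_k\|^2_{\Sigma_{k,j}}\lesssim bdL$. By (F4) and $\|\Phi_{k,j}\|_2\le nH^{3/2}$, we have $\sum_k\|\Phi_{k,j}/\sigma_{k,j}\|^2_{\Sigma_{k,j}^{-1}}\lesssim bdL$ for each $j$. There are at most $3H/b$ values of $j$. Cauchy–Schwarz and (10) now give
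$$\sum_{k,j}\langle\Phi_{k,j},\theta-\theta'_k\rangle\lesssim\sqrt{bdL}\cdot\sqrt{KrH^2/b}\cdot\sqrt{HdL}=dL\sqrt{rH^3K}.$$
Together with (9), this proves the lemma. ∎

## G Proof of Theorem 2

We use random instances, so we may assume that the learner and its policies are deterministic. We give one construction for each term and take the harder of the two. Unreachable states and zero features pad them to the required size.

### G.1 A Testing Lemma

Both constructions have a family $\mathcal C$ of disjoint sets of states, called *cells*. Each cell $c$ has an independent hidden variable $a_c$. It equals $0$ with probability $1/2$, and is otherwise a uniform *special action* in $\{1,\dots,A'\}$, where $A'\ge2$. Let $\alpha_k(c,a)$ be the fraction of the states of $c$ at which $\pi_k$ plays $a$.

**Lemma 7.** *Suppose that the following two conditions hold.*

*(i) The regret of episode $k$ against the policy that plays the special actions is at least $g\sum_{c:a_c\ne0}(1-\alpha_k(c,a_c))$.*

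*(ii) Changing $a_c$ from $0$ to $a$ changes the law of that episode's reports by KL divergence at most $\mathrm{kl}_k(c,a)$. This bound depends only on the learner's choices, and $\sum_{c,a}\mathrm{kl}_k(c,a)\le|\mathcal C|A'/(16K)$.*

*Then the expected regret is at least $g|\mathcal C|K/8$.*

*Proof.* Let $\mathbb P_{c,a}$ be the law of the history given $a_c=a$. Convexity, the chain rule and $\Pr(a_c=0)=1/2$ give
$$\mathrm{KL}(\mathbb P_{c,0}\|\mathbb P_{c,a})\le2\,\mathbb E\sum_k\mathrm{kl}_k(c,a).$$
The average over $(c,a)$ is at most $1/8$. By Pinsker's inequality, the average total variation is at most $1/4$. The average of $\mathbb E_{c,a}[K^{-1}\sum_k\alpha_k(c,a)]$ is therefore at most $1/A'+1/4\le3/4$. Now apply (i). ∎

### G.2 The Loss Term

Let every transition be uniform on the next layer. Each state in layers $2,\dots,H$ is a cell, and $A'=A$. Losses are independent Bernoulli variables with mean $1/2-\epsilon$ at special actions and $1/2$ elsewhere.

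Condition (i) holds with $g=\epsilon/n$. For $\epsilon\le1/4$, we may take
$$\mathrm{kl}_k(s,a)=\frac{4\epsilon^2}n\,\mathbb I\{s\text{ is watched},\ \pi_k(s)=a\}.$$
These sum to at most $4\epsilon^2(H-1)/r$. Choosing $\epsilon=\frac18\sqrt{rnA/K}$ gives regret $\Omega(H\sqrt{rnAK})=\Omega(\sqrt{rHSAK})$.

### G.3 The Transition Term

**The instance.** Let
$$Q=\lfloor n/2\rfloor\wedge\lfloor(d-1)/2\rfloor,\qquad A'=A\wedge\lfloor(d-1)/Q\rfloor,\qquad n'=Q\lfloor n/(2Q)\rfloor.$$
Then $QA'\asymp d\wedge nA$, $r\wedge Q\asymp r\wedge d$, and $n'\ge\max\{2,n/4\}$.

A state in layers $2,\dots,H$ consists of a label in $\{1,\dots,n'\}$ and a status, *up* or *down*. At each step the label is drawn uniformly, independently of everything else. The status starts up, and down is absorbing. Down states have loss one and up states have loss zero.

Split the labels into $Q$ equal classes. For $2\le h\le H/2$, the up states of one class in layer $h$ form a cell. An up state falls with probability $1/H$, or with probability $1/H-\epsilon$ under its special action, where $\epsilon\le1/(2H)$.

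This is a linear mixture with $\theta_h=(1,(\epsilon\,\mathbb I\{a_c=a\})_{c,a})$. The first feature is the kernel without special actions, and the others take values in $\{0,\pm1/n'\}$. The dimension is $1+QA'\le d$. We have $\|\phi\|_2\le1$, and $\|\theta_h\|_2\le2$ when $Q\epsilon^2\le1$.

**Condition (i).** The status stays up throughout with probability at least $1/4$. Falling at a step $h\le H/2$ raises the comparator's expected remaining loss by at least $H/8$. The performance difference identity therefore gives (i) with $g=\epsilon H/(32Q)$.

**Condition (ii).** We enlarge the feedback by revealing the state whenever its label is the label of a watched state. Layers are then revealed independently, each with probability at most $4/r$. Let $T$ list the revealed layers and their labels. Its law does not depend on the hidden variables. Given $T$, the labels remain independent, so the status is a Markov chain with falling probabilities in $[1/(2H),1/H]$.

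Fix a cell $c$ in layer $h$, and reveal the status in layer $h$ as well. Let $p(c,a)$ be the probability, given $T$, that the label in layer $h$ belongs to the class of $c$ and $\pi_k$ plays $a$ at the corresponding up state. Changing $a_c$ from $0$ to $a$ lowers the falling probability at step $h$ by $\epsilon p(c,a)$ and changes no other step.

Let $h+t$ be the first revealed layer after $h$. If there is none, the feedback is unaffected, and we set $t=\infty$. Otherwise, the only affected factor of the likelihood is the probability of falling between layers $h$ and $h+t$. This probability lies in $[t/(8H),3/4]$ and changes by at most $\epsilon p(c,a)$. The $\chi^2$ bound on the Bernoulli KL divergence allows us to take
$$\mathrm{kl}_k(c,a)=32H\epsilon^2\,\mathbb E_T\big[p(c,a)^2/t\big].$$

The variables $t$ and $p(c,a)$ are independent, and $\mathbb E_T[1/t]\le4\log(\mathrm eH)/r$. Within layer $h$ we always have $\sum_{c,a}p(c,a)\le1$. When the layer is unrevealed, we also have $p(c,a)\Pr(\text{unrevealed})\le1/Q$. Hence
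$$\sum_{c,a}\mathbb E_T\,p(c,a)^2\le\frac4r+\frac1Q\le\frac5{r\wedge Q}.$$
Condition (ii) therefore holds for
$$\epsilon=\frac1{128}\sqrt{\frac{QA'\,r(r\wedge Q)}{HK\log(\mathrm eH)}}.$$
The assumption $K\ge d^2Hr^2$ ensures that $\epsilon\le1/(2H)$ and $Q\epsilon^2\le1$.

Since $|\mathcal C|\ge QH/5$, Lemma 7 gives regret
$$\Omega(\epsilon H^2K)=\Omega\left(\sqrt{\frac{r(r\wedge d)(d\wedge nA)H^3K}{\log H}}\right).$$
As $r\le n$ and $S\asymp nH$, this is the second term of Theorem 2. ∎

## H Supporting Lemmas

**(F1) Hellinger distance.** The distance $\mathsf h$ is a metric and satisfies data processing, and $\mathsf h^2$ is jointly convex. Also $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$. By Cauchy–Schwarz,
$$|\mathbb E_pg-\mathbb E_{p'}g|\le\mathsf h(p,p')\Big(\sqrt{\mathbb E_pg^2}+\sqrt{\mathbb E_{p'}g^2}\Big).$$

**(F2) Method of types.** The empirical law $\hat p$ of $t$ independent samples from a law $p$ on $n$ points satisfies $\Pr(\mathrm{KL}(\hat p\|p)>u)\le(t+1)^n\mathrm e^{-tu}$.

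**(F3) Freedman's inequality.** Let $X_i$ be martingale differences with $|X_i|\le1$, let $\mathbb E_i$ condition on the past, and let $0<\lambda\le1$. With probability at least $1-\delta$, for all $k$,
$$\sum_{i\le k}X_i\le\lambda\sum_{i\le k}\mathbb E_iX_i^2+\frac{\log(1/\delta)}\lambda.$$
In particular, adapted variables $X_i\in[0,1]$ satisfy $\sum_i\mathbb E_iX_i\le2\sum_iX_i+4\log(1/\delta)$ with probability at least $1-\delta$.

**(F4) Concavity of the log-determinant.** If $0\prec\Lambda'\preceq\Lambda$, then $\operatorname{tr}(\Lambda^{-1}(\Lambda-\Lambda'))\le\log\det\Lambda-\log\det\Lambda'$.
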